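\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bQ}{\mathbf{Q}}
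\newcommand{\oQ}{\overline{\mathbf{Q}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\f}{\varphi}

\title{\bf A short proof of a corrected viscosity characterization\\ for mean field optimal switching with a Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Wu stated that the value function of a mean field optimal switching problem with a Markov chain is the unique viscosity solution of an obstacle equation on the Wasserstein space. We show that this is false as printed, and we give a short proof of a corrected statement. The state variable is the joint law of the diffusion, the mode and the chain, and subsolutions are tested with the infinitesimal form of the obstacle. We assume that the coefficients and the transition rates are Lipschitz (under $\cW_1$ in the measure), that the rewards are continuous, and that the switching costs are continuous, satisfy the triangle inequality and are comparable to $(1+|x|)^\gamma$ for some $\gamma\in[0,2]$. The diffusion may degenerate. Both halves of the comparison principle come from one Euler scheme in finitely many moments, and no function on the Wasserstein space is mollified.
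\end{abstract}

\noindent{\bf MSC2020.} 49L25, 49N80, 49J40, 60J27, 35Q84.

\medskip
\noindent{\bf Keywords.} Mean field optimal switching, viscosity solutions, comparison principle, Markov chain, proximal aiming.

\section{Introduction}

Value functions are seldom differentiable, and viscosity solutions \cite{CIL} are the usual means of identifying them through their dynamic programming equations. In mean field control these equations are posed on a space of probability measures, and the hard step is the comparison principle. This paper concerns the mean field optimal switching problem with a Markov chain of Chen, Li \& Wu \cite{CLW}. Their main result, Theorems 3.3 and 3.7 there, says that the value function is the unique viscosity solution of an obstacle equation. It cannot be proved as it stands: Section \ref{sec-eg} gives counterexamples to both halves of its comparison principle. We correct the statement and prove the corrected version by a simpler method.

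The notion of solution in \cite{CLW} comes from Wu \& Zhang \cite{WZ} and from the work of Talbi, Touzi \& Zhang \cite{TTZ} on mean field optimal stopping. Test functions touch the solution on the set of laws that the controller can reach. In \cite{CLW}, as in \cite{TTZ}, comparison is approached by building smooth approximations of the value without intervention. This takes the mollifier of Mou \& Zhang \cite{MZ} and differentiability of McKean--Vlasov flows in the initial law. Cosso et al.\ \cite{CGKPR} obtain smooth approximations from particle systems instead. Another approach is to double the variables. Burzoni et al.\ \cite{BIRS} do so on compact invariant sets defined by moment bounds, a device that we borrow. Recently Cardaliaguet, Jackson \& Souganidis \cite{CJS} used doubling with a singular penalization for mean field control with stopping, on the torus and with constant nondegenerate noise.

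We construct a trajectory rather than a smooth solution. At each step we maximize a subsolution minus a quadratic penalty in finitely many moments. The viscosity inequality at the maximizer says whether to let time run or to switch. In the limit we get a solution of a Fokker--Planck equation, which we then realize by a control. The first part adapts the extremal shift of Krasovskii \& Subbotin \cite{KS} and the proximal aiming of Clarke et al.\ \cite[Chapter 4]{CLSW}; see \cite{BF,JK} for viability methods in infinite dimensions. The second part is a superposition principle of the type in Figalli \cite{Fi} and Kurtz \& Stockbridge \cite{KuS}. We prove it by duality and a Bernstein estimate, a classical combination for Fokker--Planck equations (see \cite{BDRS}).

Our results are as follows.

(i) We identify what has to be changed in \cite{CLW}. Its subsolution condition holds for every continuous function, so we replace the obstacle in that condition by an infinitesimal one, modelled on \cite{TTZ}. The two marginal laws used as the state do not determine the dynamics, so we use the joint law. We also require the switching costs to be comparable to $(1+|x|)^\gamma$ for some $\gamma\in[0,2]$. If any one of these three changes is omitted, comparison fails (Examples \ref{eg1}--\ref{eg3}). Finally we take the transition rates to be Lipschitz, because boundedness does not determine even the uncontrolled dynamics (Example \ref{eg4}).

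(ii) With these changes, and with $b,\sigma$ Lipschitz under $\cW_1$ as in \cite[Theorem 3.7]{CLW}, we prove comparison for semicontinuous sub- and supersolutions (Theorem \ref{thm-comp}). It follows that the value function is continuous and is the unique viscosity solution with its terminal value (Theorem \ref{thm-main}). The rewards need only be continuous under $\cW_2$.

(iii) The proof uses no mollifier on the Wasserstein space, no differentiability in the initial law, no It\^o formula for discontinuous flows of measures, no compactness of the set of controls and no prior modulus of continuity for the value. Beyond textbook analysis and stochastic calculus, we quote only Rost's embedding theorem \cite{Ro}, and only for subsolutions.

Section \ref{sec-obs} sets up the problem and the equation. Section \ref{sec-visc} proves the main results, Section \ref{sec-eg} contains the counterexamples, and Section \ref{sec-conc} concludes. Routine estimates for the state equation are in the Appendix.

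\medskip
\noindent{\bf Notations.} We write $\la\phi,\mu\ra=\int\phi\,d\mu$. The symbols $D$ and $D^2$ denote derivatives in $x\in\R^d$, and $A:B=\operatorname{tr}(AB^\top)$. The $p$-Wasserstein distance is $\cW_p$. USC and LSC mean upper and lower semicontinuous in the ordinary sense. The constant $C$ may change from line to line.

\section{The obstacle problem on Wasserstein space}\label{sec-obs}

\subsection{Formulation}

Fix $T>0$, a finite set $\cN$ of at least two modes and a finite set $\cM$ of regimes. Let $E=\R^d\times\cN\times\cM$, with points $z=(x,i,q)$ and distance $|z-z'|=|x-x'|+\one_{i\ne i'}+\one_{q\ne q'}$. Write $z^j=(x,j,q)$. Let $\cP_2$ be the space of laws on $E$ with a finite second moment, equipped with $\cW_2$, and put $\bQ=[0,T)\times\cP_2$ and $\oQ=[0,T]\times\cP_2$. The following is assumed throughout Sections \ref{sec-obs} and \ref{sec-visc}.

\begin{assum}\label{ass}
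(i) The functions $(b,\sigma):[0,T]\times E\times\cP_2\to\R^d\times\R^{d\times d}$ are continuous and uniformly Lipschitz in $(x,q,\mu)$, with $\mu$ measured by $\cW_1$. The rates $\lambda_{qq'}:\cP_2\to[0,\infty)$, $q\ne q'$, are bounded and Lipschitz under $\cW_1$.

(ii) The rewards $F:\oQ\to\R$ and $H:\cP_2\to\R$ are continuous.

(iii) The costs $g_{ij}:[0,T]\times\R^d\to\R$ are continuous with quadratic growth, $g_{ii}=0$, and $g_{ik}\le g_{ij}+g_{jk}$.

(iv) For some $c>0$ and $\gamma\in[0,2]$, we have $c(1+|x|)^\gamma\le g_{ij}(t,x)\le c^{-1}(1+|x|)^\gamma$ whenever $i\neq j$.
\end{assum}

A \emph{control} at $(t,\mu)$ is an adapted c\`adl\`ag $\cN$-valued process $I$ on $[t,T]$. Its filtered probability space carries a Brownian motion $W$, independent standard Poisson random measures $\Pi_{qq'}$ on $[t,T]\times\R_+$, and an $\cF_t$-measurable initial state $Z_{t-}=(X_t,I_{t-},\alpha_t)$ with law $\mu$. The state $Z=(X,I,\alpha)$ solves
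\begin{equation}\label{sde}
dX_s=b(s,Z_s,\mu_s)\,ds+\sigma(s,Z_s,\mu_s)\,dW_s,\qquad \mu_s=\Law(Z_s),
\end{equation}
and $\alpha$ jumps from $q$ to $q'$ at time $s$ when $\Pi_{qq'}$ has an atom in $\{s\}\times[0,\lambda_{qq'}(\mu_s)]$. The value function is
\[
V(t,\mu)=\sup_I\Big\{\int_t^TF(s,\mu_s)\,ds+H(\mu_T)-\E\sum_{t\le s\le T}g_{I_{s-}I_s}(s,X_s)\Big\}.
\]
This is the weak formulation of the problem (2.1)--(2.3) of \cite{CLW}, with the joint law prescribed initially. Prescribing only the law $m$ of $(X,I)$ and the law $l$ of $\alpha$, as is done there, gives the supremum of $V(t,\mu)$ over all $\mu$ with these marginals.

For $\delta\ge0$, let $\cN_\delta(t,\mu)$ be the set of points $(s,\Law(Z_{s-}))$ and $(s,\Law(Z_s))$ with $t\le s\le(t+\delta)\wedge T$, over all controls at $(t,\mu)$. A set $\cK\subset\oQ$ is \emph{invariant} if $\cN_T(\pi)\subset\cK$ for every $\pi\in\cK$. The \emph{free flow} $\Phi_{t,s}\mu$ is the law of $Z_s$ when no switch is made. The next lemma is proved in Appendix \ref{app}.

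\begin{lem}\label{lem-sde}
{\rm (i)} The state equation is well posed, and $\Phi_{t,s}\mu$ is continuous in $(t,s,\mu)$.

{\rm (ii)} Every compact subset of $\oQ$ lies in a compact invariant set.

{\rm (iii)} Uniformly over controls that start in a given compact set, and over stopping times $\theta$,
\begin{equation}\label{mom}
\E\Big[\sup_{r\ge\theta}(1+|X_r|)^2\,\Big|\,\cF_\theta\Big]\le C(1+|X_\theta|)^2.
\end{equation}
For two such controls $I,I'$ with the same noise, put $\Delta(s)=\E\sup_{[t,s]}|X-X'|+\PP(\alpha\not\equiv\alpha'\text{ on }[t,s])$. Then
\begin{equation}\label{stab}
\Delta(s+h)\le\Delta(s)+C\sqrt h\,\Delta(s+h)+C\,\E\Big(\int_s^{s+h}(1+|X_r|)^2\one_{I_r\ne I'_r}\,dr\Big)^{1/2}.
\end{equation}
\end{lem}

By (ii), and because $g\ge0$, the function $V$ is bounded on compact sets, hence locally bounded.

\subsection{Dynamic programming principle}

A \emph{switch} is a probability kernel $p=(p_j(z))_{j\in\cN}$ from $E$ to $\cN$. Applied at $(s,\nu)$, it produces the law $\nu p$ at the cost $G(s,\nu,p)$, where
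\[
\la\phi,\nu p\ra=\int\sum_jp_j(z)\phi(z^j)\,\nu(dz),\qquad G(s,\nu,p)=\int\sum_jp_j(z)g_{ij}(s,x)\,\nu(dz).
\]
By treating a fraction $\theta$ of the population first, we can carry out a switch in two stages at the same total cost. The intermediate law is the point $\nu_\theta=(1-\theta)\nu+\theta\,\nu p$ of its \emph{segment}.

A \emph{route} from $(t,\mu)$ follows the free flow up to time $T$, interrupted by finitely many switches at deterministic times $t\le r_1\le\dots\le r_k\le T$. Its payoff is $\int F+H-\sum G$. Let $V^\circ$ be the supremum of these payoffs. Routes can be cut and concatenated, which gives dynamic programming at once. If a route from $\pi$ has gained $R$ (running reward minus costs) on reaching $\pi'$, then
\begin{equation}\label{dpp}
\text{payoff of the route}\ \le\ R+V^\circ(\pi')\ \le\ V^\circ(\pi).
\end{equation}

\begin{prop}\label{prop-route}
{\rm (i)} $V^\circ$ is LSC. For $t<T$, it is the supremum over routes that do not switch at time $T$.

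{\rm (ii)} $V=V^\circ$.
\end{prop}

\begin{proof}
(i) Let $(r_n,\nu_n)\to(r,\nu)$ and let $p$ be a switch. Take $\zeta_n\sim\nu_n$ and $\zeta\sim\nu$ with $\E|\zeta_n-\zeta|^2\to0$, draw $j$ from $p(\zeta)$, and move $\zeta_n$ to mode $j$. This defines switches $p_n$ with $\nu_np_n\to\nu p$ and $G(r_n,\nu_n,p_n)\to G(r,\nu,p)$. Since $\Phi$ is continuous, induction on the switches shows that any route can be imitated from a nearby initial point, with nearby switching times and nearly the same payoff. Both claims follow.

(ii) A route is realized by a control that draws the new modes at random. Merging simultaneous switches does not raise the cost, so $V^\circ\le V$.

Conversely, let $I$ be a control with finite expected cost. Let $\tilde I^n$ be $I$ sampled on the uniform grid of $[t,T]$ with $n$ steps. Construct $I^n$ and its state $Z^n$ one step at a time: $I^n$ copies $\tilde I^n$ before the first grid time $\theta_n$ at which $|X^n-X|>1+|X|$, and it never switches from $\theta_n$ on. The laws of $Z^n$ form a route with the same payoff as $I^n$.

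Apply \eqref{stab} with $I'=I^n$, using $\one_{I_r\ne I^n_r}\le\one_{I_r\ne\tilde I^n_r}+\one_{r\ge\theta_n}$. The first indicator contributes $o(1)$ by dominated convergence. By \eqref{mom}, the second contributes at most
\[
C\sqrt h\,\E\big[\one_{\theta_n\le s+h}(1+|X_{\theta_n}|)\big]\le C\sqrt h\,\Delta(s+h).
\]
Fixing a small $h$ and iterating gives $\Delta(T)\to0$, and hence $\PP(\theta_n\le T)\to0$. Thus $\Law(Z^n_s)\to\mu_s$ for a.e.\ $s$ and for $s=T$, under $\cW_1$ and so, by Lemma \ref{lem-sde}(ii), under $\cW_2$. The rewards therefore converge.

Each path of $I$ has finitely many jumps, so the total cost of $I^n$ converges in probability to that of $I$. It is bounded by $C\sum_\tau\sup_{r\ge\tau}(1+|X_r|)^\gamma$, where $\tau$ runs over the switching times of $I$. By \eqref{mom} and Assumption \ref{ass}(iv), the mean of this bound is at most $C$ times the expected cost of $I$. Hence the expected costs converge as well.
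\end{proof}

Allowing a switch at time $T$ thus affects only the terminal value
\[
\widehat H(\mu):=V(T,\mu)=\sup_p\big\{H(\mu p)-G(T,\mu,p)\big\}\ge H(\mu).
\]
We have $\widehat H=H$ when no terminal switch is profitable, for instance when $H$ does not depend on the mode. A similar terminal envelope appears in \cite{CJS}.

\subsection{Variational inequality}

A linear derivative of $\f:\oQ\to\R$ is a function $\delta_\mu\f(t,\mu,z)$ such that
\[
\f(t,\mu')-\f(t,\mu)=\int_0^1\la\delta_\mu\f(t,(1-\theta)\mu+\theta\mu',\cdot),\mu'-\mu\ra\,d\theta .
\]
We write $\f\in C^{1,2}_2$ if $\f$, $\partial_t\f$, $\delta_\mu\f$, $D\delta_\mu\f$ and $D^2\delta_\mu\f$ are continuous, and the last is bounded in $z$, locally uniformly in $(t,\mu)$. Set
\begin{align*}
\cL_{t,\mu}\phi(z)&=b(t,z,\mu)\cdot D\phi(z)+\tfrac12\sigma\sigma^\top(t,z,\mu):D^2\phi(z)+\sum_{q'\ne q}\lambda_{qq'}(\mu)\big[\phi(x,i,q')-\phi(z)\big],\\
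\LL\f(t,\mu)&=\partial_t\f(t,\mu)+\la\cL_{t,\mu}\delta_\mu\f(t,\mu,\cdot),\mu\ra .
\end{align*}
The function $\LL\f$ is continuous. It includes the generator of the chain, which is written separately in \cite{CLW}. Along a free flow $\mu_s$ and along a segment $\nu_\theta$ we have
\begin{equation}\label{chain}
\frac d{ds}\f(s,\mu_s)=\LL\f(s,\mu_s),\qquad
\frac d{d\theta}\f(s,\nu_\theta)=\int\sum_jp_j(z)\big[\delta_\mu\f(s,\nu_\theta,z^j)-\delta_\mu\f(s,\nu_\theta,z)\big]\nu(dz).
\end{equation}
The second formula is the definition of $\delta_\mu\f$. For the first, use that definition with $\mu_s$ and $\mu_{s+h}$, apply Dynkin's formula to the integrand, and divide by $h$.

The obstacle of \cite{CLW} and its infinitesimal form are
\begin{align*}
M[u](t,\mu)&=\sup_{p\ne\mathrm{Id}}\big\{u(t,\mu p)-G(t,\mu,p)\big\},\\
\DD\f(t,\mu)&=\liminf_{(s,\nu)\to(t,\mu)}\ \inf_{z\in E,\,j\ne i}\big\{g_{ij}(s,x)+\delta_\mu\f(s,\nu,z)-\delta_\mu\f(s,\nu,z^j)\big\}.
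\end{align*}
They express the same constraint: a function $u\in C^{1,2}_2$ satisfies $u\ge M[u]$ everywhere if and only if $\DD u\ge0$ everywhere. For one direction, integrate \eqref{chain}. For the other, switch a small part of an atom at $z$, and note that laws with such an atom are dense.

However, $M$ cannot detect where the constraint is active. Letting $\theta\downarrow0$ along a segment shows that
\begin{equation}\label{vacuous}
M[u]\ge u\quad\text{for every continuous }u.
\end{equation}
We therefore replace the equation $\min\{-(\LL u+F),\,u-M[u]\}=0$ of \cite{CLW} by
\begin{equation}\label{eq}
\min\big\{-(\LL u+F),\ \DD u\big\}=0\quad\text{on }\bQ.
\end{equation}

\section{Viscosity solutions}\label{sec-visc}

\subsection{Viscosity property}

\begin{defn}\label{def}
All functions below are locally bounded on $\oQ$, and $\f$ ranges over $C^{1,2}_2$.

(i) An LSC function $v$ is a \emph{viscosity supersolution} of \eqref{eq} if $v\ge M[v]$ on $\bQ$, and $-(\LL\f+F)(\pi)\ge0$ whenever $\pi\in\bQ$ minimizes $v-\f$ over $\cN_\delta(\pi)$ for some $\delta>0$.

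(ii) A USC function $u$ is a \emph{viscosity subsolution} of \eqref{eq} if
\begin{equation}\label{sub}
\min\big\{-(\LL\f+F),\ \DD\f\big\}(\pi)\le0
\end{equation}
whenever $\pi\in\bQ$ maximizes $u-\f$ over $\cN_\delta(\pi)$ for some $\delta>0$.

(iii) A \emph{viscosity solution} is a continuous function with both properties.
\end{defn}

Apart from the use of the joint law, this differs from \cite[Definition 3.1]{CLW} for semicontinuous functions only in that $\DD\f$ replaces $u-M[u]$ in \eqref{sub}. As with state constraints, (ii) asks more of a smooth $u$ than the pointwise inequality, since $\delta_\mu\f$ is not determined by $\delta_\mu u$ off the support of $\mu$.

\begin{thm}\label{thm-visc}
{\rm (i)} $V$ is a viscosity supersolution of \eqref{eq}.

{\rm (ii)} Let $\pi\in\bQ$, $\f\in C^{1,2}_2$ and $\delta>0$. Suppose that $\pi_n\to\pi$, that $V(\pi_n)\to\f(\pi)$, and that $V\le\f$ on $\cN_\delta(\pi_n)$ for all $n$. Then \eqref{sub} holds.
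\end{thm}

\begin{proof}
(i) By Proposition \ref{prop-route}, $V$ is LSC and satisfies \eqref{dpp}. Applied to one switch, \eqref{dpp} gives $V\ge M[V]$. If $\f$ is a test function at $(t,\mu)$, then along the free flow, for $s$ close to $t$,
\[
\f(s,\mu_s)-\f(t,\mu)\le V(s,\mu_s)-V(t,\mu)\le-\int_t^sF(r,\mu_r)\,dr .
\]
Divide by $s-t$ and use \eqref{chain}.

(ii) Suppose that \eqref{sub} fails. Then there are $\eta>0$ and a closed ball $B\subset\bQ$ centred at $\pi$, of radius less than $\delta/2$, on which
\[
\LL\f+F\le-\eta,\qquad \delta_\mu\f(\cdot,z^j)-\delta_\mu\f(\cdot,z)\le g_{ij}-\eta\quad\text{for all }z\text{ and }j\ne i.
\]
Take a $1/n$-optimal route from $\pi_n$, and traverse each switch along its segment. This gives a continuous curve that ends at time $T$. For large $n$ it starts inside $B$, so it has a first point $\pi_n'$ on the boundary. Let $\tau_n$, $m_n$ and $R_n$ be the time elapsed, the total mass switched and the gain up to $\pi_n'$. By \eqref{dpp} and \eqref{chain},
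\[
V(\pi_n)-\tfrac1n\le R_n+V(\pi_n')\le R_n+\f(\pi_n')\le\f(\pi_n)-\eta(\tau_n+m_n).
\]
Hence $\tau_n+m_n\to0$. On the way to $\pi_n'$, the mode or the regime changes with probability at most $m_n+C\tau_n$, and $X$ moves by $O(\sqrt{\tau_n})$ in $L^2$. So $\pi_n'\to\pi$, which is impossible for points on the boundary of $B$.
\end{proof}

\subsection{From viscosity inequalities to controls}

A \emph{weak flow} from $(t,\mu)\in\bQ$ consists of laws $(\mu_s)_{s\in[t,T]}$ and a finite measure $\kappa(ds,dz,dj)$ on $[t,T]\times E\times\cN$ with the following properties. The laws lie in a compact subset of $\cP_2$ and are continuous in $s$ outside a countable set. Moreover, for all $\psi\in C_c^\infty([0,T]\times E)$,
\begin{equation}\label{fp}
\la\psi(T,\cdot),\mu_T\ra-\la\psi(t,\cdot),\mu\ra=\int_t^T\la(\partial_s+\cL_{s,\mu_s})\psi,\mu_s\ra\,ds+\int\big[\psi(s,z^j)-\psi(s,z)\big]\,d\kappa .
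\end{equation}
The measure $\kappa$ records the mass that is switched. We write $\int g\,d\kappa$ for $\int g_{ij}(s,x)\,d\kappa$.

Let $\cK$ be compact and invariant. A bounded USC function $u:\cK\to\R$ is a \emph{subsolution on $\cK$} if \eqref{sub} holds whenever $\pi\in\cK\cap\bQ$ maximizes $u-\f$ over $\cK$. By invariance, every viscosity subsolution has this property. The next lemma is the core of the paper.

\begin{lem}\label{lem-aim}
Let $\cK$ be compact and invariant, and let $(t,\mu)\in\cK\cap\bQ$.

{\rm (i)} If $u$ is a subsolution on $\cK$, there is a weak flow from $(t,\mu)$ in $\cK$ such that
\[
u(t,\mu)\le\int_t^TF(s,\mu_s)\,ds+u(T,\mu_T)-\int g\,d\kappa .
\]

{\rm (ii)} If $v$ is a viscosity supersolution, there is a weak flow from $(t,\mu)$ with $\kappa=0$ such that
\[
v(t,\mu)\ge\int_t^TF(s,\mu_s)\,ds+v(T,\mu_T).
\]
\end{lem}

\begin{proof}
(i) Let $\psi_0(s,z)=s$. Choose $\psi_1,\psi_2,\ldots\in C_c^\infty([0,T]\times E)$ so that every function in this space is a $C^2$ limit of $\psi_l$'s supported in a common compact set. The moments $e_l(s,\nu)=\la\psi_l(s,\cdot),\nu\ra$ belong to $C^{1,2}_2$ and separate the points of $\cK$.

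\emph{Step 1: the scheme.} Fix $n\ge2/c$ and a step size $h>0$. Put $\Psi=(\psi_0,\dots,\psi_n)$, $e=(e_0,\dots,e_n)$ and
\[
w(y)=\max_{\pi\in\cK}\big\{u(\pi)-n|e(\pi)-y|^2\big\},\qquad y\in\R^{n+1}.
\]
Start from $y_0=e(t,\mu)$. Given $y_k$, let $\pi_k=(s_k,\nu_k)$ attain $w(y_k)$, and stop if $s_k=T$. Otherwise $\f=n|e-y_k|^2$ is a test function at $\pi_k$. With $\xi_k=2n(e(\pi_k)-y_k)$, we have $\LL\f(\pi_k)=\xi_k\cdot\LL e(\pi_k)$ and $\delta_\mu\f(\pi_k,z)=\xi_k\cdot\Psi(s_k,z)$. So \eqref{sub} gives
\[
\xi_k\cdot a_k+r_k\ge0
\]
for a pair $(a_k,r_k)$ of one of two kinds:
\[
\begin{array}{lll}
\text{time step:}& a_k=\LL e(\pi_k),& r_k=F(\pi_k);\\[2pt]
\text{switching step:}& a_k=\Psi(s_k,z_k^{j_k})-\Psi(s_k,z_k),& r_k=-g_{i_kj_k}(s_k,x_k)\le-c .
\end{array}
\]
In the second case $z_k=(x_k,i_k,q_k)$ and $j_k\ne i_k$. They exist when $\DD\f(\pi_k)\le0$, because $g_{ij}\ge c$ and $\Psi(s,z^j)-\Psi(s,z)$ has compact support. Set $y_{k+1}=y_k+ha_k$.

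The $l$-th coordinate of $a_k$ is bounded by a constant $C_l$ independent of $n$, $h$ and $k$. Choose $h\le1/n$ so small that $n^2h\sum_{l\le n}C_l^2\le1$. Using $\pi_k$ as a competitor for $w(y_{k+1})$, we get
\[
w(y_{k+1})\ge w(y_k)+h\,\xi_k\cdot a_k-nh^2|a_k|^2\ge w(y_k)-h\big(r_k+\tfrac1n\big).
\]
Since $w(y_0)\ge u(t,\mu)$, summation gives, for every index $K$ that is reached,
\begin{equation}\label{sum}
u(t,\mu)+n|e(\pi_K)-y_K|^2\le u(\pi_K)+h\sum_{k<K}\big(r_k+\tfrac1n\big).
\end{equation}

\emph{Step 2: bounds.} Let $\theta/h$ and $\rho/h$ be the numbers of time steps and of switching steps before $K$. As $u$ and $F$ are bounded on $\cK$, \eqref{sum} yields
\[
n|e(\pi_K)-y_K|^2+\tfrac c2\rho\le C(1+\theta),
\]
with $C$ independent of $n$ and $K$. The zeroth coordinate of $y_K$ is $t+\theta$, so $(s_K-t-\theta)^2\le C(1+\theta)$ and therefore $\theta\le C$. It follows that
\begin{equation}\label{close}
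hK\le C,\qquad |e(\pi_K)-y_K|\le C/\sqrt n .
\end{equation}
In particular the scheme stops at some index $K_n$, and the final value of $t+\theta$ tends to $T$ as $n\to\infty$.

\emph{Step 3: the limit.} For $s\in[t,T)$, let $k_n(s)$ be the index of the $(\lfloor(s-t)/h\rfloor+1)$-th time step, or $K_n$ if there is none. Let $k_n(T)=K_n$. The $l$-th coordinate of $s\mapsto y_{k_n(s)}$ has total variation at most $CC_l$. By Helly's theorem, along a subsequence, every coordinate converges at every $s$. By \eqref{close} and the compactness of $\cK$, it follows that $\pi_{k_n(s)}$ converges to a point $(s,\mu_s)\in\cK$ for every $s$. Each $e_l(s,\mu_s)$ has bounded variation, so $\mu_s$ is continuous outside a countable set.

The measures $h\sum\delta_{(s_k,z_k,j_k)}$, summed over the switching steps, have bounded mass and are carried by times $s\ge t-C/\sqrt n$. Along a further subsequence they converge vaguely to a finite measure $\kappa$ on $[t,T]\times E\times\cN$.

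Now let $n\to\infty$ in the $l$-th coordinate of $y_{K_n}-y_0=h\sum_{k<K_n}a_k$. The time steps converge by dominated convergence and the switching steps by vague convergence. This gives \eqref{fp} for $\psi_l$, and then for all $\psi$ by density. Finally let $n\to\infty$ in \eqref{sum} with $K=K_n$. Since $u$ is USC and $g$ is continuous and nonnegative, we obtain the stated inequality.

(ii) Run the same scheme with $(-v,-F)$ in place of $(u,F)$. The supersolution property gives $\xi_k\cdot\LL e(\pi_k)-F(\pi_k)\ge0$ at every step. So only time steps are needed, and $\kappa=0$.
\end{proof}

To turn a weak flow into a control we use the following classical result \cite{Ro}; see also \cite{Fz}.

\medskip
\noindent{\bf Rost's theorem.} {\it Let $Y$ be a Feller process with potential kernel $U\ell(y)=\E_y\int_0^\infty\ell(Y_r)\,dr$. Let $\beta^+$ and $\beta^-$ be finite measures such that $\beta^+U$ is $\sigma$-finite and $\beta^-U\le\beta^+U$. Then there is a randomized stopping time $\tau$ such that $\int\PP_y(Y_\tau\in\cdot\,,\ \tau<\infty)\,\beta^+(dy)=\beta^-$.}

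\begin{lem}\label{lem-real}
For every weak flow from $(t,\mu)$ there is a control at $(t,\mu)$ with expected cost at most $\int g\,d\kappa$ such that $\Law(Z_s)=\mu_s$ for a.e.\ $s$ and for $s=T$. If $\kappa=0$, it is the control that never switches.
\end{lem}

\begin{proof}
Insert the given laws $\mu_s$ into $b,\sigma,\lambda$, and set these coefficients to zero after time $T$. Without switching, $Y_s=(s,Z_s)$ is then a Feller process on $[t,\infty)\times E$. Let $U$ be its potential kernel, and let $\cA=\partial_s+\cL_{s,\mu_s}$. Let $\kappa^-$ and $\kappa^+$ be the images of $\kappa$ under the maps sending $(s,z,j)$ to $(s,z)$ and to $(s,z^j)$. Put
\[
\beta^+=\delta_t\otimes\mu+\kappa^+,\qquad \beta^-=\delta_T\otimes\mu_T+\kappa^-,\qquad \Lambda=\one_{[t,T]}(s)\,\mu_s(dz)\,ds .
\]
Then \eqref{fp} reads
\begin{equation}\label{fp2}
\la\cA\psi,\Lambda\ra=\la\psi,\beta^--\beta^+\ra .
\end{equation}
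By cutoff and mollification, this extends to every $\psi$ such that $\psi,D\psi,D^2\psi$ are bounded and continuous, $\psi$ is Lipschitz in $s$ with constant $C(1+|x|^2)$, and $\partial_s\psi$ is continuous outside a countable set of times.

\emph{Step 1: we show that}
\begin{equation}\label{pot}
\beta^+U=\beta^-U+\Lambda .
\end{equation}
Fix $\ell\in C_c^\infty(\R\times E)$. Mollify $b,\sigma$ in $x$ at scale $\eps\le1$. Then $|b-b_\eps|+|\sigma-\sigma_\eps|\le C\eps$, and the $k$-th derivatives of $b_\eps,\sigma_\eps$ are $O(\eps^{1-k})$. Let $\cA_\eps$ and $U_\eps$ be the corresponding operators, and let $\psi=U_\eps\ell$. The chain does not depend on $x$, so we may condition on it and differentiate the SDE in its initial point. The $k$-th derivative of the solution solves a linear equation with bounded coefficients, and its data are $O(\eps^{1-k})$ in every $L^p$. Hence
\[
|\psi-U\ell|\le C\eps,\qquad |D^k\psi|\le C\eps^{1-k}\quad(k=1,2,3),\qquad \cA_\eps\psi=-\ell,
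\]
where the backward equation holds at the continuity times of $\mu_s$. In particular \eqref{fp2} applies to $\psi$ and to $|D\psi|^2$.

With $S=\sigma-\sigma_\eps$, we have $\sigma\sigma^\top-\sigma_\eps\sigma_\eps^\top=\sigma S^\top+S\sigma^\top-SS^\top$. Therefore
\begin{equation}\label{err}
|\cA\psi+\ell|\le C\eps\big(1+|\sigma^\top D^2\psi|\big).
\end{equation}
Differentiating the backward equation in $x_k$ gives
\[
\cA\partial_k\psi=(\cA-\cA_\eps)\partial_k\psi-\partial_k\ell-\partial_kb_\eps\cdot D\psi-\tfrac12\partial_k(\sigma_\eps\sigma_\eps^\top):D^2\psi=O\big((1+|x|)/\eps\big).
\]
Since $\cA(\phi^2)\ge2\phi\,\cA\phi+|\sigma^\top D\phi|^2$, we deduce that
\[
\cA|D\psi|^2\ge|\sigma^\top D^2\psi|^2-C(1+|x|)/\eps .
\]
As $|D\psi|\le C$, \eqref{fp2} for $|D\psi|^2$ yields $\la|\sigma^\top D^2\psi|^2,\Lambda\ra\le C/\eps$. By \eqref{err} and the Cauchy--Schwarz inequality, \eqref{fp2} for $\psi$ then gives
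\[
\big|\la\psi,\beta^+-\beta^-\ra-\la\ell,\Lambda\ra\big|\le C\sqrt\eps .
\]
Letting $\eps\to0$ proves \eqref{pot}.

If $\kappa=0$, then \eqref{pot} says that the unswitched process started from $\mu$ has law $\mu_s$ for a.e.\ $s\le T$, and law $\mu_T$ from time $T$ on. It therefore solves \eqref{sde}, and the lemma is proved in this case.

\emph{Step 2: the general case.} The measure $\beta^+U$ is finite on bounded time intervals. By \eqref{pot} and Rost's theorem, a randomized stopping time $\tau$ carries $\beta^+$ to $\beta^-$. It is finite because the two masses are equal. By the strong Markov property, the occupation measure of $Y$ before $\tau$ is $\beta^+U-\beta^-U=\Lambda$.

Start at $(t,Z_{t-})$ with $Z_{t-}\sim\mu$, and run until $\tau$. At the stopping point, terminate with probability $d(\delta_T\otimes\mu_T)/d\beta^-$, or switch to mode $j$ with probability $d\kappa(\cdot,\cdot,\{j\})/d\beta^-$. After a switch, start a new run with the same stopping rule and fresh randomization. All runs are driven by the same $W$ and $\Pi$.

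Let $\beta_k$ be the subprobability law of the starting point of run $k$, so that $\beta_0=\delta_t\otimes\mu$. Suppose that $\beta_0+\dots+\beta_k\le\beta^+$. Then the laws of the stopping points of these runs sum to at most $\beta^-$, and the laws of the ensuing switches sum to at most $\kappa$. Hence $\beta_1+\dots+\beta_{k+1}\le\kappa^+$. By induction, $\sum_k\beta_k\le\beta^+$.

So there are a.s.\ finitely many runs, and the process terminates at time $T$. Its terminal law is at most $\mu_T$ and its occupation measure is at most $\Lambda$. Both are equalities, because the total masses agree. The process therefore solves \eqref{sde}. Its expected cost is at most $\int g\,d\kappa$, and merging simultaneous switches does not raise it.
\end{proof}

\subsection{Comparison}

\begin{thm}[Comparison]\label{thm-comp}
Let Assumption \ref{ass} hold.

{\rm (i)} If $v$ is a viscosity supersolution of \eqref{eq} with $v(T,\cdot)\ge H$, then $v\ge V$ on $\bQ$.

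{\rm (ii)} If $u$ is a viscosity subsolution of \eqref{eq} with $u(T,\cdot)\le\widehat H$, in particular if $u(T,\cdot)\le H$, then $u\le V$. The same holds on a compact invariant set $\cK$ for a subsolution on $\cK$.
\end{thm}

\begin{proof}
(i) A supersolution remains one on any shorter horizon $s\le T$. By Lemma \ref{lem-sde}(ii), Lemma \ref{lem-aim}(ii) and Lemma \ref{lem-real}, applied with that horizon,
\[
v(t,\mu)\ge\int_t^sF(r,\Phi_{t,r}\mu)\,dr+v(s,\Phi_{t,s}\mu).
\]
Also $v(s,\nu)\ge v(s,\nu p)-G(s,\nu,p)$ for $s<T$. Adding these inequalities along a route with no switch at $T$ shows that $v(t,\mu)$ is at least its payoff. Proposition \ref{prop-route} completes the proof.

(ii) By Lemma \ref{lem-sde}(ii) it suffices to work on $\cK$. For $t<T$, Lemma \ref{lem-aim}(i) gives a weak flow with
\[
u(t,\mu)\le\int_t^TF(s,\mu_s)\,ds+\widehat H(\mu_T)-\int g\,d\kappa .
\]
Realize it by Lemma \ref{lem-real} and add a nearly optimal switch at time $T$. This shows that the right side is at most $V(t,\mu)$.
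\end{proof}

\begin{thm}\label{thm-main}
Under Assumption \ref{ass}, $V$ is continuous on $\oQ$, and it is the unique viscosity solution of \eqref{eq} with terminal value $\widehat H$.
\end{thm}

\begin{proof}
Let $\cK$ be compact and invariant, and let $\overline V$ be the USC envelope of $V|_\cK$. By Theorem \ref{thm-visc}(ii), $\overline V$ is a subsolution on $\cK$. We check that $\overline V(T,\cdot)\le\widehat H$.

Take any controls $I^n$ at points $(t_n,\mu_n)\to(T,\mu)$ of $\cK$. Enlarge their probability spaces to carry $\zeta=(x,i,q)\sim\mu$ with $\E|Z^n_{t_n-}-\zeta|^2\to0$. Then $\sup_s|X^n_s-x|\to0$ in $L^2$, and $\PP(\alpha^n_T\ne q)\to0$. So $\cW_2(\Law(Z^n_T),\mu p_n)\to0$, where $p_n$ is the conditional law of $I^n_T$ given $\zeta$. Fix $\eps>0$. With probability tending to one, $I^n_{t_n-}=i$ and $g_{jk}(s,X^n_s)\ge(1-\eps)g_{jk}(T,x)$ for all $s,j,k$. On this event the total cost is at least $(1-\eps)g_{iI^n_T}(T,x)$, by the triangle inequality. As $\eps$ is arbitrary and $H$ is uniformly continuous on compact sets, the payoff of $I^n$ is at most
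\[
H(\mu p_n)-G(T,\mu,p_n)+o(1)\le\widehat H(\mu)+o(1).
\]

Theorem \ref{thm-comp}(ii) now gives $\overline V\le V$ on $\cK$. Every convergent sequence lies in such a set $\cK$, so $V$ is USC, and hence continuous. Theorem \ref{thm-visc}, with $\pi_n=\pi$ in part (ii), shows that $V$ is a viscosity solution. Uniqueness follows from Theorem \ref{thm-comp}.
\end{proof}

\begin{rem}\label{rem-g}
By \eqref{vacuous}, $V$ also satisfies the subsolution inequality written with $u-M[u]$. On the supersolution side, Assumption \ref{ass}(iv) served only to show that $V$ is locally bounded and equals $V^\circ$. Without it, our proofs still show that every supersolution with $v(T,\cdot)\ge H$ dominates $V^\circ$ on $\bQ$, and that $V^\circ$ is a supersolution if it is locally bounded. The proof in \cite{CLW} takes the reduction to deterministic switching times for granted. Example \ref{eg3} shows that this reduction can fail.
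\end{rem}

\section{Examples}\label{sec-eg}

These examples explain the changes made to the statement of \cite{CLW}. They are not used in the proofs above. Each has two modes, $\sigma=0$ and $F=0$, and satisfies the hypotheses of \cite[Theorem 3.7]{CLW}. The switching cost is $1$ unless stated otherwise.

\begin{eg}[The obstacle]\label{eg1}
Take one regime, $b=0$ and $H=0$, so that $V=0$. The function $u=T-t$ satisfies $M[u]=u$, so it is a subsolution in the sense of \cite{CLW}. Every test function from below has $-\LL\f\ge1$, so it is also a supersolution. It vanishes at time $T$, yet $u>V$ for $t<T$. Thus \cite[Theorem 3.7(ii)]{CLW} and the uniqueness assertion are false.
\end{eg}

\begin{eg}[The state variable]\label{eg2}
Take $d=1$, $T=\pi$, $\cM=\{-1,1\}$, $\lambda=0$, $b=q$ and terminal reward $-\cos x$. In the variables $(m,l)$, the generator of \cite{CLW} is $\partial_t\f+\bar q\int\partial_x\delta_m\f\,dm$, where $\bar q=\sum_qq\,l(q)$. It annihilates
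\[
v(t,m;l)=-\int\cos\big(x+(T-t)\bar q\big)\,dm .
\]
Differentiating along the free flow from $m\otimes l$ shows that $v$ is a supersolution in the sense of \cite{CLW}, and it has the required terminal value. If $X_0=0$ and $l$ is uniform, then $v=-1$ at time $0$. But $X_T=\pm\pi$, so the value is $1$. Thus \cite[Theorem 3.7(i)]{CLW} is false as well.
\end{eg}

\begin{eg}[The switching costs]\label{eg3}
Take $d=3$, $T=1$, one regime and modes $i=\pm1$. Let
\[
b=\big(i,\la\phi,\mu\ra,0\big),\qquad \phi(x)=\big(|x_1|-8^{-|x_3|}\big)^+,\qquad H(\mu)=-2e^{36}\la|x_2|,\mu\ra,
\]
and let each switch cost $8^{-|x_3|}+\min(1,e^{x_3^2}|x_2|)$. Only part (iv) of Assumption \ref{ass} fails. Start at time $0$ with $x_1=x_2=0$, $i=1$, and $x_3=k$ with probability $2^{-k}$, $k\ge1$. The second coordinate of $X$ is a deterministic nondecreasing function $y(s)$. Switching whenever $|x_1|=8^{-k}$ keeps $y\equiv0$ at a cost of at most $1$. So $V\ge-1$.

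Now consider a route with cost at most $2$. It has no switch in some interval $(0,s_0)$, so $y(1/2)>0$. Suppose that $y(s)\ge e^{-k^2}$ for some $k\ge7$ and $s\le1-2^{-k}$. From time $s$ on, a particle with $x_3=k$ pays at least $1$ per switch. So at least half of these particles switch at most $2^{k+2}$ times in $(s,s+2^{-k})$. Each of those moves in a straight line for a time $L\ge4^{-k}/5$, during which $\int\phi\,dr\ge L^2/4-8^{-k}L\ge L^2/8$. Hence
\[
y(s+2^{-k})\ge32^{-k}/400\ge e^{-(k-1)^2}.
\]
Descending from a large $k$ at time $1/2$, we get $y(1)\ge e^{-36}$. Every route therefore has payoff at most $-2$. By Remark \ref{rem-g}, $V^\circ$ is a supersolution with terminal value $H$, and $V^\circ\le-2<V$ at this initial point.
\end{eg}

\begin{eg}[The transition rates]\label{eg4}
Take $d=2$, $\cM=\{0,1\}$, $b=(q,\la x_1,\mu\ra)$, $\lambda_{10}=0$ and $\lambda_{01}(\mu)=\mu(x_2>0)$. Start from $X=0$ and $\alpha=0$, and never switch. The constant process solves the state equation, and so does the process in which $\alpha$ jumps at unit rate. So bounded rates do not determine the free flow.
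\end{eg}

\section{Concluding remarks}\label{sec-conc}

Under Assumption \ref{ass}, and with the joint law and the corrected subsolution inequality, the characterization sought in \cite{CLW} holds. Its proof reduces to one scheme, which uses only continuity and compactness, and one linear duality estimate.

We do not claim that Assumption \ref{ass}(iv) is the weakest possible condition on the costs. We have not treated coefficients that are Lipschitz only under $\cW_2$, for which \cite{CLW} asserts existence alone. Nor have we examined the stability theorem or the two-time-scale limit of that paper.

\appendix
\section{Proof of Lemma \ref{lem-sde}}\label{app}

We use the $L^1$ method of Graham \cite{Gr}. Given a flow $(\mu_s)$ with bounded first moments, the chain is determined by $\Pi$, and $X$ solves an SDE with Lipschitz coefficients. The usual moment estimate gives \eqref{mom}.

For two solutions driven by flows $\mu_s$ and $\mu'_s$, the coefficients $b$ and $\sigma$ differ at time $r$ by at most
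\[
C\big(|X_r-X'_r|+\one_{\alpha_r\ne\alpha'_r}+\cW_1(\mu_r,\mu'_r)+(1+|X_r|)\one_{I_r\ne I'_r}\big).
\]
Two chains that agree so far separate at a rate of at most $C\cW_1(\mu_r,\mu'_r)$. Apply the Burkholder--Davis--Gundy inequality in $L^1$ on an interval of length $h$. For $I=I'$, it shows that $(\mu_s)\mapsto(\Law(Z_s))$ is a contraction for $\sup_s\cW_1$ when $h$ is small. This gives existence and uniqueness, pathwise and in law. For two solutions of \eqref{sde}, the same estimate gives \eqref{stab}, because $\cW_1(\mu_r,\mu'_r)\le\Delta(r)+\PP(I_r\ne I'_r)$ and
\[
\Big(\int\PP(I_r\ne I'_r)^2\,dr\Big)^{1/2}\le\E\Big(\int\one_{I_r\ne I'_r}\,dr\Big)^{1/2}.
\]

For (ii), put $\chi=1+|x|^2$ and $\chi_R=\chi^2/(R+\chi)$ for $R\ge0$. Then $\sqrt\chi\,|D\chi_R|+\chi|D^2\chi_R|\le C\chi_R$ uniformly in $R$, so
\[
\cL_{s,\nu}\chi_R\le C\big(1+\la\chi,\nu\ra/\chi\big)\chi_R .
\]
Switching does not change these functions. Let $A_R$ be the maximum of $\la\chi_R,\nu\ra$ over the given compact set. By Dini's theorem, $A_R\to0$ as $R\to\infty$. By It\^o's formula and Gronwall's lemma, the closed set
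\[
\cK=\big\{(s,\nu):\ \la\chi,\nu\ra\le A_0e^{C_0s},\ \ \la\chi_R,\nu\ra\le A_Re^{C_1s}\ \text{ for all }R\ge1\big\}
\]
is invariant if first $C_0$ and then $C_1$ is chosen large enough. It contains the given set. It is compact because $\chi\one_{\chi\ge R}\le2\chi_R$.

Finally, \eqref{stab} and the bound $\cW_1(\Phi_{t,s}\mu,\mu)\le C\sqrt{s-t}$ on compact sets show that $\Phi$ is continuous under $\cW_1$. By (ii), it is continuous under $\cW_2$. \qed

\end{document}
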